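\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,dsfont,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Beyond Cycle Counting: A Short Proof of the Freshness Formula for Structured Estimators Under Exponential Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the mean binary freshness (MBF) of a monitor that tracks a finite irreducible continuous-time Markov chain (CTMC) through queries with instantaneous replies. After observing state $i$, the monitor waits an exponential time of rate $\mu_i>0$ before querying again. Its estimate may depend on the last sample, on the age of that sample, and on independent randomness. Liyanaarachchi, Ulukus and Akar obtained a general formula for the MBF of this system by applying laws of large numbers to sampling cycles and then manipulating global balance equations. We give a short proof that needs neither step. Looking back from the present time shows, in one line, that the age is exponential in steady state once the last sample is given. The formula is then an average of transition probabilities over this age. The proof allows any initial distribution and does not assume time reversibility. The known expressions for the exponential, Erlang, $\tau$-MAP and $p$-MAP estimators follow by integration. The same argument covers rates drawn at random from a finite set, where it corrects an earlier expression for semi-simple policies.
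\end{abstract}

\section{Introduction}\label{sec:intro}
In a pull-based update system, a monitor learns the state of a remote source only when it asks for it, and it must guess that state at all other times. For a source $X(t)$ and an estimate $\hat X(t)$, the quality of this guess is commonly measured by the mean binary freshness (MBF),
\begin{align}
\e[\Delta]=\limsup_{T\to\infty}\frac1T\,\e\left[\int_0^T\mathds{1}\{X(t)=\hat X(t)\}\dd t\right].\label{eqn:mbf}
\end{align}
The martingale estimator (ME) simply holds the last sample. Liyanaarachchi, Ulukus and Akar \cite{source} study \emph{structured estimators}, which may change as the sample ages, and which can therefore follow the maximum a-posteriori probability (MAP) estimate.

Their central result concerns a finite irreducible continuous-time Markov chain (CTMC) whose replies are instantaneous, and which is queried at an exponential rate $\mu_i>0$ while the last sample is $i$. It states that
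\begin{align}
\e[\Delta]=\sum_i\mu_i\tilde\pi_i\,\e[F_i],\label{eqn:intro}
\end{align}
where $\tilde\pi_i$ is the long-run proportion of time during which the last sample is $i$, and $\e[F_i]$ is the mean fresh time between a sample equal to $i$ and the next query. This is Theorem~6 of \cite{source}, and Theorem~5 there writes $\e[F_i]$ as an integral. The two statements also head the main results of the conference version \cite{multi}.

The proof in \cite{source} cuts time into sampling cycles and applies laws of large numbers to their lengths and fresh times. This leaves the frequency of each sampled value to be found. That frequency is computed from Poisson counts over the occupation times of a two-dimensional chain. Finally, it is brought to the required form by summing global balance equations.

In this paper, we fix a time $t$ and look backward. The last sample at time $t$ is $i$ and has age at least $s$ exactly when the last sample at time $t-s$ was $i$ and no query has been sent since. In steady state this has probability $\tilde\pi_ie^{-\mu_is}$. Thus the last sample is $i$ with probability $\tilde\pi_i$, and its age is then exponential with rate $\mu_i$. Averaging the accuracy of the estimator over this law gives \eqref{eqn:intro}. The weights $\tilde\pi_i$ are present from the first line, so sample frequencies never have to be computed.

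For the model just described, our contributions are the following:
\begin{itemize}
\item We prove \eqref{eqn:intro}, together with the integral for $\e[F_i]$, for every structured estimator and every initial distribution. The proof uses the Markov property, convergence to equilibrium of a finite chain, and dominated convergence. It uses no renewal theorem, law of large numbers, embedded chain of samples, or manipulation of balance equations.
\item We obtain Theorems~1--4 of \cite{source} and its closed forms for time-reversible sources as consequences. In particular, the Erlang estimator no longer requires a three-dimensional chain.
\item We extend the proof to rates drawn at random from a finite set. A two-state example shows that the MBF expression for semi-simple policies in \cite[Theorem~7]{source} does not hold as stated, and our formula replaces it.
\end{itemize}
We do not revisit the rate optimization algorithms of \cite{source}.

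Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:prelim} collects facts on CTMCs, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:dep} states the main theorem, and Section~\ref{sec:indep} specializes it to a fixed rate. Proofs are in the appendices, and the whole proof of the main theorem is Appendix~\ref{app:main}.

\section{Related Work}\label{sec:related}
The work in \cite{akar} analyzes query-based sampling of CTMCs under the ME with a fixed rate. The exponential, Erlang and $\tau$-MAP estimators were introduced in \cite{itw}. The $p$-MAP estimator and the formula \eqref{eqn:intro} appear in \cite{multi}, with the proofs supplied in \cite{source}. The work in \cite{perceived} treats delayed queries and replies under waiting policies. Its freshness formula is again derived from cycles, using Birkhoff's ergodic theorem and the embedded chain of samples. A recent survey of this area is \cite{survey}.

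Formulas of the type \eqref{eqn:intro} are classical in Markov renewal theory. In particular, McDonald \cite{mcdonald} proves an ergodic theorem for semiregenerative processes. In it, the probability of an event at a large time is approximated by a ratio of mean occupation time to mean sojourn time, averaged over the law of the semi-Markov state. Hence, we claim no novelty for the formula or for its validity at large fixed times. Citing such a theorem would move the work into Markov renewal theory. Our purpose is to show that none of that theory is needed for exponential queries.

The ingredients of our argument also have precedents. Finding the age of a Poisson process from an empty interval behind the present is a textbook device. Conditioning on the time since the last event is standard for Markov processes with restart \cite{restart} and in stochastic resetting \cite{resetting}. Inoue and Takine \cite{inoue} express the accuracy of monitoring a CTMC through the age distribution when the update times are independent of the source. In the present model the query times do depend on the source. What we add is the observation that the empty-interval argument survives this dependence, because the query rate cannot change during an interval that contains no query.

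\section{Preliminaries}\label{sec:prelim}
Let $X(t)$ be an irreducible CTMC on $\mathcal S=\{1,\dots,S\}$. Write $Q$ for its generator, $P(t)=e^{Qt}$ for its transition matrix, $\pi$ for its stationary distribution, and $\Pi=\mathrm{diag}(\pi_1,\dots,\pi_S)$. We use two textbook facts about a finite irreducible CTMC; see, e.g., \cite{norris}.
\begin{itemize}
\item[(F1)] From any initial distribution, the law $q(t)$ at time $t$, written as a row vector, satisfies $q'(t)=q(t)Q$ and converges to $\pi$. Consequently, $q'(t)$ is bounded and tends to $\pi Q=0$.
\item[(F2)] The strong Markov property holds. That is, given the past up to a finite stopping time, the chain continues from its current state with transition matrix $P(\cdot)$.
\end{itemize}

The rest of this section is needed only for the corollaries. The source is \emph{time-reversible} if $\Pi Q$ is symmetric. Then $\Pi^{1/2}Q\Pi^{-1/2}$ is symmetric too, so it has orthonormal eigenvectors $(u_{k1},\dots,u_{kS})$ with real eigenvalues $-d_k\le0$. Exponentiating this matrix gives
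\begin{align}
P_{ij}(s)=\sqrt{\frac{\pi_j}{\pi_i}}\sum_{k=1}^S u_{ki}u_{kj}e^{-d_ks}.\label{eqn:spectral}
\end{align}
The MAP estimate at age $s$ after a sample $i$ is a maximizer $j$ of $P_{ij}(s)$, with ties broken by the smallest index. Let $i^*$ be a state of largest stationary probability. The next lemma restates \cite[Lemmas~1 and~3]{source}, and Appendix~\ref{app:map} proves it.

\begin{lemma}\label{lem:map}
(a) If $i^*$ is unique, there is a smallest $\tau^*\in[0,\infty)$ such that the MAP estimate equals $i^*$ for every sample and every age $s>\tau^*$.

(b) If the source is time-reversible, the MAP estimate is piecewise constant in $s$, with finitely many transition points.
\end{lemma}

\section{System Model}\label{sec:model}
\subsection{Queries}
Fix rates $\mu_1,\dots,\mu_S>0$, and let $M(t)$ be the last sample, i.e., the value of the ME. The initial pair $(X(0),M(0))$ has an arbitrary distribution, and the source evolves from $X(0)$ regardless of $M(0)$. Let $\xi_0,\xi_1,\dots$ be independent unit exponential clocks, independent of the source and of $M(0)$. With $T_0=0$, the query times $T_1,T_2,\dots$ and the samples are given by
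\begin{align}
T_{n+1}=T_n+\frac{\xi_n}{\mu_{M(T_n)}},\qquad M(T_{n+1})=X(T_{n+1}),\label{eqn:queries}
\end{align}
and $M$ is constant on each interval $[T_n,T_{n+1})$. Since the rates are bounded, $T_n\to\infty$ almost surely. The \emph{age} is $\delta(t)=t-T_n$ for $t\in[T_n,T_{n+1})$.

The clocks are memoryless. Hence, for all $v,s\geq0$,
\begin{align}
\p\big(\text{no query in }(v,v+s],\ M(v)=i\big)=\p(M(v)=i)\,e^{-\mu_is}.\label{eqn:memoryless}
\end{align}
For the same reason, $(X(t),M(t))$ is a finite CTMC. Its first coordinate jumps according to $Q$, and its second coordinate copies the first at rate $\mu_{M(t)}$. This chain is irreducible, since the source can move to any $i$, be queried, and move to any $j$ before the next query. As in \cite{source}, we denote its stationary distribution by $\psi$ and set $\tilde\pi_i=\sum_j\psi_{ji}$.

\subsection{Structured Estimators}
A \emph{structured estimator} is a measurable rule $g$ that sets
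\begin{align}
\hat X(t)=g\big(M(t),\delta(t),W_n\big),\qquad t\in[T_n,T_{n+1}),\quad n\geq1.
\end{align}
Here, the seeds $W_n$ are independent copies of a random element $W$, and they are independent of the source, the clocks and $M(0)$. The estimate before the first query is arbitrary. The \emph{accuracy} of the rule at age $s$ after a sample $i$ is
\begin{align}
f_i(s)=\e\big[P_{i,\,g(i,s,W)}(s)\big]\in[0,1].
\end{align}
For a deterministic rule, this is the quantity written $P_{i\hat X(s)}(s)$ in \cite{source}. The fresh time from a sample $i$ until the next query is
\begin{align}
F_i=\int_0^\infty\mathds{1}\{s<Y\}\,\mathds{1}\{X(s)=g(i,s,W)\}\dd s,\label{eqn:Fi}
\end{align}
where $X(0)=i$, the time $Y$ is exponential with rate $\mu_i$, and $X$, $Y$, $W$ are independent. This class contains every estimator considered in \cite{source}.

\subsubsection{Simple Two-Stage Estimators}
These take a threshold $W\in[0,\infty]$ and output $i$ for $s\le W$ and $i^*$ for $s>W$. The ME has $W=\infty$, and the $\tau$-MAP estimator has $W=\tau$. For the exponential estimator (EXPE), $W$ is exponential with rate $\lambda>0$. For the Erlang estimator (ERLE), $W$ is the sum of $\Gamma-1$ independent exponentials of rate $\lambda\Gamma$, where $\Gamma\geq2$.

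\subsubsection{Multi-Stage Estimators}
These take thresholds $0=\tau_{i,0}\le\dots\le\tau_{i,K_i}=\infty$ and output a state $i_k$ for $s\in[\tau_{i,k-1},\tau_{i,k})$. The $p$-MAP estimator chooses $i_1=i$, and for $k>1$ it chooses a state $j$ that maximizes the integral of $P_{ij}(s)e^{-\mu_is}$ over the $k$th stage. By Lemma~\ref{lem:map}(b), the MAP estimator of a time-reversible source is of this form, apart from its values at finitely many ages.

\section{Freshness Under State-Dependent Sampling}\label{sec:dep}
We treat general rates first, since the fixed-rate results are special cases.

\subsection{General Estimators}
The following is the main theorem. It contains \cite[Theorems~5 and~6]{source}.

\begin{theorem}\label{thm:main}
Let the source be a finite irreducible CTMC, queried as in \eqref{eqn:queries} with rates $\mu_i>0$. For every structured estimator and every initial distribution,
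\begin{align}
\e[\Delta]=\lim_{t\to\infty}\p\big(X(t)=\hat X(t)\big)=\sum_{i=1}^S\mu_i\tilde\pi_i\,\e[F_i],\label{eqn:main}
\end{align}
where
\begin{align}
\e[F_i]=\int_0^\infty f_i(s)e^{-\mu_is}\dd s.\label{eqn:Fint}
\end{align}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Substituting \eqref{eqn:spectral} into \eqref{eqn:Fint} and integrating over each stage gives the closed form of \cite[Corollary~5]{source}.

\begin{corollary}\label{cor:pmap}
For a time-reversible source, a multi-stage estimator has
\begin{align}
\e[\Delta]=\sum_{i=1}^S\sum_{j=1}^S\sum_{k=1}^{K_i}\tilde\pi_i\sqrt{\frac{\pi_{i_k}}{\pi_i}}\,u_{ji}u_{ji_k}\frac{\mu_i}{\mu_i+d_j}\left(e^{-(\mu_i+d_j)\tau_{i,k-1}}-e^{-(\mu_i+d_j)\tau_{i,k}}\right).
\end{align}
\end{corollary}

Taking $K_i=2$, $i_1=i$, $i_2=i^*$ and $\tau_{i,1}=\tau$ gives the $\tau$-MAP expression in \cite[Corollary~6]{source}.

The weights $\mu_i\tilde\pi_i$ do not depend on the estimator. Therefore, raising the functions $f_i$ pointwise cannot lower the MBF. When $i^*$ is unique, passing from the ME to the $\tau^*$-MAP estimator leaves $f_i(s)$ unchanged for $s\le\tau^*$. For $s>\tau^*$, it replaces $P_{ii}(s)$ by $P_{ii^*}(s)\geq P_{ii}(s)$. This proves \cite[Theorem~3]{source}, now for state-dependent rates as well.

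\begin{corollary}\label{cor:compare}
If $i^*$ is unique, then for any positive rates the MBF of the $\tau^*$-MAP estimator is at least that of the ME.
\end{corollary}

\subsection{Randomized Sampling Policies}
Now let the monitor choose its rate at random after each sample. Take a finite set of labels $\ell$, each carrying a state $x(\ell)$ and a rate $\mu_\ell>0$. After a sample $i$, the monitor uses fresh independent randomness to draw a label with $x(\ell)=i$. The law of this draw depends only on $i$ and gives positive probability to each such label. The monitor then waits an exponential time of rate $\mu_\ell$, during which it uses a rule $g(\ell,s,W)$ with accuracy $f_\ell(s)=\e[P_{x(\ell),g(\ell,s,W)}(s)]$. The semi-simple policies of \cite{source} are the case in which one state has two labels and every other state has one.

Let $L(t)$ be the current label. As before, $(X(t),L(t))$ is a finite irreducible CTMC. Let $\tilde\pi_\ell$ be the stationary probability that $L(t)=\ell$.

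\begin{theorem}\label{thm:random}
For a finite irreducible source under such a policy,
\begin{align}
\e[\Delta]=\sum_\ell\mu_\ell\tilde\pi_\ell\int_0^\infty f_\ell(s)e^{-\mu_\ell s}\dd s.
\end{align}
\end{theorem}

\begin{remark}\label{rem:ssp}
The expression in \cite[Theorem~7]{source} is instead built from the deterministic policy that uses the mean of the two randomized rates, and it is not exact. Take two states with $q_{12}=q_{21}=1$ and the ME. Use rate $2$ after sample $2$, and use rate $1$ or $3$, with equal probabilities, after sample $1$. The MBF is then $13/18$, whereas that expression gives $101/140$.
\end{remark}

Theorem~\ref{thm:random} and Remark~\ref{rem:ssp} are proved in Appendix~\ref{app:random}.

\section{Freshness Under State-Independent Sampling}\label{sec:indep}
With a single rate, the weights $\tilde\pi_i$ reduce to $\pi_i$, and one formula covers all simple two-stage estimators.

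\begin{theorem}\label{thm:fixed}
Let the source be a finite irreducible CTMC, and let $\mu_i=\mu>0$ for all $i$. Then every structured estimator satisfies
\begin{align}
\e[\Delta]=\mu\sum_{i=1}^S\pi_i\,\e[F_i].\label{eqn:fixed}
\end{align}
For a simple two-stage estimator with threshold $W$, this becomes
\begin{align}
\e[\Delta]=\mu\int_0^\infty e^{-\mu s}\,\p(W\geq s)\tr\big(\Pi P(s)\big)\dd s+\pi_{i^*}\e\big[e^{-\mu W}\big].\label{eqn:two}
\end{align}
\end{theorem}

Appendix~\ref{app:fixed} gives the proof. Equation \eqref{eqn:fixed} is \cite[Theorem~4]{source}, and setting $\tilde\pi=\pi$ and $\mu_i=\mu$ in Corollary~\ref{cor:pmap} gives \cite[Corollary~4]{source}. Evaluating \eqref{eqn:two} yields Theorems~1 and~2 and Corollaries~1--3 of \cite{source}, which we collect next.

\begin{corollary}\label{cor:erlang}
Under the assumptions of Theorem~\ref{thm:fixed}, the ERLE has
\begin{align}
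\e[\Delta]=\mu\sum_{k=1}^{\Gamma-1}(\lambda\Gamma)^{k-1}\tr\big(\tilde Q^k\Pi\big)+\left(\frac{\lambda\Gamma}{\mu+\lambda\Gamma}\right)^{\Gamma-1}\pi_{i^*},\label{eqn:erlang}
\end{align}
where $\tilde Q=((\mu+\lambda\Gamma)I-Q^T)^{-1}$. The EXPE has
\begin{align}
\e[\Delta]=\mu\tr\big(((\mu+\lambda)I-Q^T)^{-1}\Pi\big)+\frac{\lambda}{\mu+\lambda}\pi_{i^*}.\label{eqn:exp}
\end{align}
If the source is also time-reversible, then every simple two-stage estimator has
\begin{align}
\e[\Delta]=\sum_{j=1}^S\frac{a_j\mu}{\mu+d_j}\big(1-\varphi(\mu+d_j)\big)+\pi_{i^*}\varphi(\mu),\label{eqn:rev}
\end{align}
where $a_j=\sum_i\pi_iu_{ji}^2$ and $\varphi(c)=\e[e^{-cW}]$.
\end{corollary}

For the EXPE, ERLE and $\tau$-MAP estimators, $\varphi(c)$ equals $\lambda/(c+\lambda)$, $(\lambda\Gamma/(c+\lambda\Gamma))^{\Gamma-1}$ and $e^{-c\tau}$, respectively. The computations are in Appendix~\ref{app:erlang}.

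\section{Conclusion}
We have reproved the freshness formula for structured estimators of a finite irreducible CTMC under exponential queries with instantaneous replies. The argument reads the joint law of the last sample and its age directly from an interval without queries. The same law accounts for fixed, state-dependent and finitely randomized rates. The one-line identity behind it relies on memoryless queries, so it does not apply as written to the general delays studied in \cite{perceived}.

\appendix

\section{Proof of Lemma~\ref{lem:map}}\label{app:map}
(a) By (F1), $P_{ii^*}(s)-P_{ij}(s)\to\pi_{i^*}-\pi_j>0$ for each of the finitely many pairs $(i,j)$ with $j\ne i^*$. So the set of admissible thresholds is nonempty. Its infimum $\tau^*$ is admissible too.

(b) By \eqref{eqn:spectral}, each difference $P_{ij}(s)-P_{ik}(s)$ is a linear combination of distinct real exponentials. Suppose it is not identically zero. Its slowest nonzero term dominates for large $s$, so its zeros in $[0,\infty)$ form a bounded set. Since the difference is analytic, this set is finite. Remove all such zeros from $[0,\infty)$. On each of the finitely many remaining intervals, every difference has constant sign or vanishes identically. Hence, the MAP estimate is constant there.

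\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Write $p_i(t)=\p(M(t)=i)$, and fix $t>0$.

\medskip\noindent\emph{Step 1: The age.} Let $0\le s\le t$. We have $M(t)=i$ and $\delta(t)\geq s$ if and only if $M(t-s)=i$ and there is no query in $(t-s,t]$. So, by \eqref{eqn:memoryless},
\begin{align}
\p\big(M(t)=i,\ \delta(t)\geq s\big)=p_i(t-s)\,e^{-\mu_is}.\label{eqn:key}
\end{align}

\medskip\noindent\emph{Step 2: The estimate.} Reveal $M(0)$ and all the clocks and seeds at time zero. By independence, the source is still a CTMC with respect to this larger filtration. By \eqref{eqn:queries}, $T_{n+1}$ is now known at time $T_n$, so by induction every $T_n$ is a stopping time. For $n\geq1$, the event $A_n=\{T_n\le t<T_{n+1}\}$ is known at time $T_n$, and on this event so is $\hat X(t)$. Applying (F2) at $T_n$, and then averaging over the independent seed $W_n$, gives
\begin{align}
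\p\big(X(t)=\hat X(t),\ A_n\big)=\e\big[\mathds{1}_{A_n}P_{M(t),\hat X(t)}(\delta(t))\big]=\e\big[\mathds{1}_{A_n}f_{M(t)}(\delta(t))\big].\label{eqn:accuracy}
\end{align}

\medskip\noindent\emph{Step 3: Averaging.} Sum \eqref{eqn:accuracy} over $n\geq1$, noting that the union of these $A_n$ is $\{\delta(t)<t\}$. On $\{M(t)=i\}$, the density of the age on $[0,t)$ is minus the $s$-derivative of \eqref{eqn:key}. Thus,
\begin{align}
\p\big(X(t)=\hat X(t)\big)=\sum_{i=1}^S\int_0^t\big(\mu_ip_i(t-s)+p_i'(t-s)\big)e^{-\mu_is}f_i(s)\dd s+\varepsilon(t),
\end{align}
where $0\le\varepsilon(t)\le\p(T_1>t)\to0$. By (F1) for the chain $(X,M)$, the functions $p_i$ and $p_i'$ are bounded and tend to $\tilde\pi_i$ and $0$, respectively. Dominated convergence now gives
\begin{align}
\lim_{t\to\infty}\p\big(X(t)=\hat X(t)\big)=\sum_{i=1}^S\mu_i\tilde\pi_i\int_0^\infty f_i(s)e^{-\mu_is}\dd s.
\end{align}
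The time average in \eqref{eqn:mbf} has the same limit. Finally, the integrand in \eqref{eqn:Fi} has expectation $e^{-\mu_is}f_i(s)$ by independence. This gives \eqref{eqn:Fint}, and hence \eqref{eqn:main}. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:random} and Remark~\ref{rem:ssp}}\label{app:random}
Repeat Appendix~\ref{app:main} with $L$ in place of $M$. Step~1 holds because the label, and with it the rate, is constant between queries. In Step~2, also reveal at time zero the randomness used to draw the labels. Then $T_{n+1}$ is again known at time $T_n$, and \eqref{eqn:accuracy} holds with the source restarting from $x(L(t))$ and with accuracy $f_{L(t)}$. In Step~3, apply (F1) to $(X,L)$. This proves the theorem.

For the remark, order the labels as (state, rate) $=(1,1),(1,3),(2,2)$. The stationary distribution of $(X,L)$, with rows indexed by $X=1,2$ and columns by the labels, is
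\begin{align}
\frac1{36}\begin{bmatrix}10&4&4\\5&1&12\end{bmatrix}.
\end{align}
To verify this, measure flows in units of $1/36$ and count every query as a transition. Queries return state $1$ at total rate $10+12+8=30$, split equally between its two labels. They return state $2$ at total rate $5+3+24=32$. Equality of outflow and inflow at the six states then reads
\begin{align*}
2\cdot10&=5+15,&4\cdot4&=1+15,&3\cdot4&=12,\\
2\cdot5&=10,&4\cdot1&=4,&3\cdot12&=4+32.
\end{align*}
The ME is fresh when $X=x(L)$, which has probability $(10+4+12)/36=13/18$.

On the other hand, $P_{ii}(s)=(1+e^{-2s})/2$, so \eqref{eqn:Fint} equals $2/3$, $3/8$ and $4/15$ at rates $1$, $2$ and $3$. The mean-rate policy uses rate $2$ in both states, so its time proportions are $(1/2,1/2)$. The expression in \cite[Theorem~7]{source} therefore evaluates to
\begin{align}
\frac{3\left(\frac12\left(\frac23+\frac4{15}\right)+\frac38\right)}{\frac12\cdot3+\frac12\cdot2\cdot2}=\frac{101}{140}\neq\frac{13}{18}.
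\end{align}
Its proof assumes that sample frequencies depend only on the mean rate in each state, and this is the step that fails. Here, sample $1$ is followed by sample $2$ with probability $\frac12(\frac13+\frac15)=\frac4{15}$, while the mean rate would give $\frac14$.

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
Since $\tilde\pi$ does not depend on the initial distribution, we may compute it by taking $M(0)=X(0)$ with law $\pi$. The query times are independent of the stationary source, so $M(t)=X(t-\delta(t))$ has law $\pi$ for all $t$. Hence $\tilde\pi=\pi$, and Theorem~\ref{thm:main} gives \eqref{eqn:fixed}.

For a simple two-stage estimator, $f_i(s)=\p(W\geq s)P_{ii}(s)+\p(W<s)P_{ii^*}(s)$. By stationarity of $\pi$,
\begin{align}
\sum_i\pi_if_i(s)=\p(W\geq s)\tr\big(\Pi P(s)\big)+\p(W<s)\,\pi_{i^*}.
\end{align}
Integrating against $\mu e^{-\mu s}$ gives \eqref{eqn:two}, because $\int_0^\infty\mu e^{-\mu s}\p(W<s)\dd s=\e[e^{-\mu W}]$.

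\section{Proof of Corollary~\ref{cor:erlang}}\label{app:erlang}
For $c>0$, the derivative of $e^{-cs}P(s)$ is $-(cI-Q)e^{-cs}P(s)$. Integration by parts and induction on $k\geq1$ give
\begin{align}
\int_0^\infty\frac{s^{k-1}}{(k-1)!}\,e^{-cs}P(s)\dd s=(cI-Q)^{-k}.\label{eqn:resolvent}
\end{align}
The ERLE threshold satisfies
\begin{align}
\p(W\geq s)=e^{-\lambda\Gamma s}\sum_{k=1}^{\Gamma-1}\frac{(\lambda\Gamma s)^{k-1}}{(k-1)!},\qquad \e[e^{-\mu W}]=\left(\frac{\lambda\Gamma}{\mu+\lambda\Gamma}\right)^{\Gamma-1}.
\end{align}
Insert these into \eqref{eqn:two}, use \eqref{eqn:resolvent} with $c=\mu+\lambda\Gamma$, and transpose inside the trace. This yields \eqref{eqn:erlang}. Setting $\Gamma=2$ and replacing $\lambda$ by $\lambda/2$ yields \eqref{eqn:exp}.

For a time-reversible source, \eqref{eqn:spectral} gives $\tr(\Pi P(s))=\sum_ja_je^{-d_js}$. Since $\int_0^\infty e^{-cs}\p(W\geq s)\dd s=(1-\varphi(c))/c$ for $c>0$, equation \eqref{eqn:two} becomes \eqref{eqn:rev}.

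\end{document}
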